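\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}

\begin{document}
\title{Finite-sample confidence intervals for U-statistics with the normal quantile and a sharp range term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An empirical Bernstein confidence interval (CI) for a U-statistic consists of a variance term and a range term. We obtain the best constants in both terms at once. For a kernel of order $m$ with values in $[0,1]$, the usual jackknife confidence limit, with its normal quantile unchanged, has error probability at most $\delta\le0.158$ for every sample size $n>m$, once it is shifted by an explicit deterministic amount. The shift is $(1+o(1))(m/n)\log(1/\delta)$ as $\delta\to0$, where the $o(1)$ depends on $\delta$ alone. Finite-sample lower bounds show that neither the quantile nor the leading constant of the shift can be reduced, for any $m$.
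\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent and identically distributed (IID) with distribution $F$ on $\X\subseteq\mathbb{R}^d$, and that $h:\X^m\to[0,1]$ is a symmetric measurable kernel, where $1\le m<n$. The parameter $\theta=\theta(F)=\E_Fh(X_1,\dots,X_m)$ is estimated by the U-statistic
\[
U_n=\binom nm^{-1}\sum_{I\subseteq\{1,\dots,n\},\,|I|=m}h(X_I).
\]
Write $\sigma^2=\V_Fh$ and $\varsigma^2=\V_F\E_F[h\mid X_1]$. Hoeffding (1948) showed that $m\varsigma^2\le\sigma^2$ and that $\sqrt n(U_n-\theta)$ is asymptotically normal with variance $m^2\varsigma^2$.

Bernstein-type inequalities for $U_n$ were proved by Hoeffding (1963), in terms of $\sigma^2$, and by Arcones (1995), in terms of $\varsigma^2$. The constants of the latter grow faster than exponentially in $m$. This dependence was improved by Maurer (2019) and Minsker (2022). More recently, Minsker and Yao (2026) obtained the leading term $m\varsigma\sqrt{2\log(2/\delta)/n}$ when $m^2\log(2/\delta)/n$ is small. Ritzwoller and Syrgkanis (2026) bounded the deviation by a constant multiple of $m\varsigma\sqrt{(\log n)/n}+(m/n)\log^2n$, with probability $1-O(1/n)$.

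These inequalities involve unknown variances. Peel et al.\ (2010) replaced the variances by estimators, and Nguyen (2019) refined their construction. Let $\tilde W_n$ be the average of $[h(X_I)-h(X_{I'})]^2/2$ over disjoint $I,I'$. When $2m$ divides $n$, Theorem 1 of Nguyen (2019) gives
\begin{equation}\label{nguyen}
\theta-U_n\le\sqrt{\frac{2m\tilde W_n}{n}\log\frac2\delta}+4.908\,\frac mn\log\frac2\delta
\end{equation}
with probability at least $1-\delta$. At the same level, the empirical bound of Maurer and Pontil (2018) gives
\begin{equation}\label{mp}
\theta-U_n\le\sqrt{2\hat v_n\log\frac2\delta}+\Big(\frac83+10m\Big)\frac mn\log\frac2\delta,
\end{equation}
where $\hat v_n$ estimates $\V_FU_n$ from $n+1$ observations. Thus \eqref{mp} has the correct variance, at the price of a range term that is quadratic in $m$. Both bounds have the multiplier $\sqrt{2\log(2/\delta)}$, which exceeds the normal quantile $z=\Phi^{-1}(1-\delta)$.

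For the mean, that is for $m=1$, there are finite-sample CIs that attain $z$ in the limit; see Romano and Wolf (2000), Austern and Mackey (2022), Ming et al.\ (2026), and Martinez-Taboada and Ramdas (2026). For Studentized U-statistics there are the normal approximations of Shao and Zhou (2016) and Leung and Shao (2023), but their error terms depend on $F$ and on unspecified constants.

Let $U_n^{(-i)}$ be the U-statistic computed without $X_i$, and let
\[
V_n=\frac{n-1}{n}\sum_{i=1}^n\big(U_n^{(-i)}-U_n\big)^2
\]
be the jackknife variance estimator. We prove that if $z\ge1$, then with probability at least $1-\delta$,
\begin{equation}\label{main}
\theta-U_n\le z\sqrt{V_n}+\frac mn\,r(z),\qquad r(z)=\frac{z^2}{2}+30z\log(ez).
\end{equation}
The kernel may be degenerate and its order is unrestricted. The first term is that of the asymptotic jackknife CI, and on no sample does it exceed the first term of \eqref{nguyen}. In the second term, $r(z)/\log(1/\delta)\to1$ as $\delta\to0$, against $4.908$ in \eqref{nguyen} and $8/3+10m$ in \eqref{mp}. The multiplier $z$ and this limit are both optimal. The lower-order constant $30$ has not been optimized.

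Section 2 proves \eqref{main}, and Section 3 proves the lower bounds. Comparisons with earlier CIs are collected in Section 4.

\section{Main results}

\subsection{Technical preliminaries}

Throughout, we write
\[
p=\frac mn,\qquad q=\frac m{n-m},\qquad Y=\frac{\theta-U_n}{p},\qquad J=\frac{\sqrt{V_n}}{p}.
\]
Note that $q/p=1+q$, and that $q\le1/29$ when $n\ge30m$. For a distribution $\nu$, put
\[
g_\nu(x)=\E_\nu h(x,X_2,\dots,X_m)-\theta(\nu),\qquad\varsigma_\nu^2=\E_\nu g_\nu^2.
\]
The values of $g_\nu$ lie in an interval of length one that contains zero, and $m\varsigma_\nu^2\le1/4$. We let $\psi(x)=e^x-1-x$, and recall that
\begin{equation}\label{psi}
\frac{x^2}2\Big(1-\frac x3\Big)\le\psi(-x)\le\psi(x)\le\frac{x^2}{2(1-x/3)},\qquad0\le x<3.
\end{equation}
Relative entropy is denoted by $D(\cdot\|\cdot)$. We use its chain rule, Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$, and the variational inequality $\E_\mu f\le D(\mu\|\nu)+\log\E_\nu e^f$.

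We also use the Berry--Esseen theorem for IID summands, whose constant is below $1/2$ (Korolev and Shevtsova, 2012). Let $T$ be a sum of centered IID variables in $[-1,1]$ with $\V T=v^2>0$, and let $Z$ be standard normal. Then the distribution functions of $T$ and $vZ$ differ by at most $1/(2v)$. Integration over level sets gives, for $f:\mathbb R\to[0,1]$,
\begin{equation}\label{be}
|\E f(T)-\E f(vZ)|\le\begin{cases}1/(2v)&\text{if $f$ is monotone,}\\1/v&\text{if $f$ is unimodal.}\end{cases}
\end{equation}
Finally, let $\Theta(u)=\E[e^{-uZ};Z>0]=e^{u^2/2}[1-\Phi(u)]$ for $u>0$. This function decreases, whereas $u\Theta(u)=\int_0^\infty e^{-y}\Phi'(y/u)\,dy$ increases. Since $\Theta(1)>1/4$,
\begin{equation}\label{mills}
\delta=e^{-z^2/2}\Theta(z)\quad\text{and}\quad\Theta(z)\ge\frac1{4z}\quad\text{for }z\ge1.
\end{equation}

\begin{lem}[Modified log-likelihood]\label{xi}
Let $\ell$ be a bounded function with $\E_\rho e^\ell\le1$, and put $D=-\E_\rho\ell$. Define $\xi=\ell$ where $\ell\ge0$, and $\xi=e^\ell-1$ elsewhere. Then
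\[
\ell\le\xi,\qquad\E_\rho\xi\le0,\qquad\E_\rho\xi^2\le2D,\qquad\log\E_\rho e^{a\xi}\le a^2D\quad(0\le a\le1).
\]
\end{lem}

\begin{proof}
The first two claims follow from $\ell\le\xi\le e^\ell-1$. Where $\ell<0$, we have
\[
\psi(|\xi|)=\sum_{j\ge2}\frac{|\xi|^j}{j!}\le\sum_{j\ge2}\frac{|\xi|^j}j=\psi(\ell).
\]
Hence $\E_\rho\psi(|\xi|)\le\E_\rho\psi(\ell)\le D$. Now use $\xi^2\le2\psi(|\xi|)$ and $e^{a\xi}\le1+a\xi+a^2\psi(|\xi|)$.
\end{proof}

\begin{lem}[Exponential tilting]\label{tilt}
Let $0<\lambda\le1/6$ and $\Lambda=\log\E_\nu e^{\lambda g_\nu}$, and let $\nu_\lambda$ have density $e^{\lambda g_\nu-\Lambda}$ with respect to $\nu$. Then
\begin{gather}
\frac{\lambda^2\varsigma_\nu^2}{2}\Big(1-\frac\lambda3\Big)\le\Lambda\le\frac{\lambda^2\varsigma_\nu^2}{2(1-\lambda/3)},\label{cumulant}\\
m(\lambda\varsigma_\nu^2-\Lambda)\le\theta(\nu_\lambda)-\theta(\nu)\le m\big(\varsigma_\nu\sqrt{2\Lambda}+\Lambda\big).\label{shift}
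\end{gather}
\end{lem}

\begin{proof}
As a function of $\lambda$, $\Lambda$ satisfies $|\Lambda'''|\le\Lambda''$, because the range of $g_\nu$ has length at most one. Integration gives $\varsigma_\nu^2\psi(-\lambda)\le\Lambda\le\varsigma_\nu^2\psi(\lambda)$, and \eqref{cumulant} follows from \eqref{psi}.

Let $\ell=\lambda g_\nu-\Lambda$ and $S=\sum_{i\le m}\ell(X_i)$. The difference in \eqref{shift} equals
\[
\E_\nu[h(e^S-1)]\ge\E_\nu[hS]=m[\lambda\varsigma_\nu^2-\theta(\nu)\Lambda].
\]
It also equals $\E_\nu[(1-h)(1-e^S)]$. By Lemma \ref{xi}, this is at most
\[
\E_\nu[(h-1)S]\le m\E_\nu[h\,\xi(X_1)]+m\Lambda\le m\E_\nu[g_\nu\xi]+m\Lambda\le m\varsigma_\nu\sqrt{2\Lambda}+m\Lambda.\qedhere
\]
\end{proof}

From here to the end of Section 2.3, $\X$ is finite, and $F$ and $\nu$ have full support. This restriction is removed in Section 2.4.

\begin{lem}[Linearization]\label{lin}
For every distribution $\rho$,
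\[
|\theta(\rho)-\theta(\nu)-m\E_\rho g_\nu|\le\frac m{\sqrt2}D(\rho\|\nu).
\]
\end{lem}

\begin{proof}
Write $\rho=(1+f)\nu$. For $0\le s<1$, let $\pi_s=(1+sf)\nu$ and $a=f/(1+sf)$, so that $\E_{\pi_s}a=0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big|\frac{d^2}{ds^2}\theta(\pi_s)\Big|&=\Big|\E_{\pi_s}\Big[\big(h-\tfrac12\big)\sum_{i\ne j}a(X_i)a(X_j)\Big]\Big|\\
&\le\frac{\sqrt{2m(m-1)}}2\,\E_{\pi_s}a^2\le\frac m{\sqrt2}\,\frac{d^2}{ds^2}D(\pi_s\|\nu).
\end{align*}
At $s=0$, the derivative of $\theta(\pi_s)$ is $m\E_\rho g_\nu$, while $D(\pi_s\|\nu)$ and its derivative vanish. Integrating twice proves the claim.
\end{proof}

The next lemma is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). That argument was applied to mean-field approximation by Jain et al.\ (2019), and a version of it gives the finite de Finetti theorem of Berta et al.\ (2023).

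\begin{lem}[Pinning]\label{pin}
Let $(X_1,\dots,X_n)$ have an exchangeable law $Q$ with $D(Q\|\nu^n)\le H$. Given $X_1,\dots,X_k$, let $\rho_k$ be the law of $X_{k+1}$ and let $\mu_k$ be the law of $(X_{k+1},\dots,X_{k+m})$. Let $K$ be independent of the sample and uniform on $\{0,\dots,k_0-1\}$, where $k_0=\lceil(n-m)/2\rceil$. Then
\[
\E D(\rho_K\|\nu)\le\frac Hn,\qquad\E D(\mu_K\|\rho_K^m)\le2q^2H,\qquad\E D(\rho_{K+m}\|\rho_K)\le\frac{4q^2H}m.
\]
\end{lem}

\begin{proof}
Put $d_k=\E D(\rho_k\|\nu)$, so that $\sum_{k=0}^{n-1}d_k\le H$. Given $X_1,\dots,X_k$, every later observation has law $\rho_k$. Therefore
\[
d_{k+j}-d_k=\E D(\rho_{k+j}\|\rho_k)\ge0.
\]
This monotonicity gives the first claim, and also $d_{k_0+m-1}\le H/(n-m+1-k_0)\le2H/(n-m)$. For $0\le j\le m$, telescoping yields
\[
\E D(\rho_{K+j}\|\rho_K)=\frac1{k_0}\sum_{i=0}^{j-1}(d_{k_0+i}-d_i)\le\frac{4jH}{(n-m)^2}.
\]
The third claim is the case $j=m$. By the chain rule, the second is obtained by summing over $j<m$.
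\end{proof}

\subsection{Concentration of the H\'ajek remainder}

For $m\le N\le n$, let $U_N$ be the U-statistic of the first $N$ observations, and let
\[
R_N=\theta(\nu)+\frac mN\sum_{i=1}^Ng_\nu(X_i)-U_N.
\]

\begin{prop}\label{rem}
If $n\ge30m$ and $n/2\le N\le n$, then $\E_\nu\exp(sR_N/p)\le e^{2s}$ for $0\le s\le1/2$.
\end{prop}

\begin{proof}
By Jensen's inequality, it suffices to treat $s=1/2$. Let $Q$ be proportional to $e^{R_N/(2p)}\nu^N$, and let $H=D(Q\|\nu^N)$. Apply Lemma \ref{pin} with sample size $N$, together with Lemma \ref{lin} and Pinsker's inequality. This gives
\begin{align*}
\E_QR_N&=\E\big[\theta(\nu)+m\E_{\rho_K}g_\nu-\theta(\rho_K)\big]+\E\big[\theta(\rho_K)-\E_{\mu_K}h\big]\\
&\le\frac{mH}{\sqrt2N}+\frac{m\sqrt H}{N-m}.
\end{align*}
Since $N-m\ge7n/15$,
\[
\log\E_\nu e^{R_N/(2p)}=\frac{\E_QR_N}{2p}-H\le\frac{15}{14}\sqrt H-\Big(1-\frac1{\sqrt2}\Big)H\le\frac{(15/14)^2}{4-2\sqrt2}<1.\qedhere
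\]
\end{proof}

\subsection{Jackknife variance of a U-statistic}

Let $\bar h_i$ be the average of $h(X_I)$ over the sets $I$ that contain $i$, and put $\hat g_i=\bar h_i-U_n$. Then $U_n^{(-i)}-U_n=-q\hat g_i$, and so
\begin{equation}\label{jack}
J^2=\frac{n(n-1)}{(n-m)^2}\sum_{i=1}^n\hat g_i^2\ge\sum_{i=1}^n\hat g_i^2.
\end{equation}
We first bound $J$ from below when the variance is large. Write $U_N[\phi]$ for the U-statistic with kernel $\phi$.

\begin{prop}\label{low}
Let $T=-\sum_{i=1}^ng_\nu(X_i)$, and suppose that $v=\sqrt n\,\varsigma_\nu\ge5$. There is a symmetric kernel $\phi$ of order $m$ for which $\Gamma_N=U_N[\phi]/(pv)$ satisfies
\[
v-J\le(\Gamma_n)_++|T|/v
\]
on every sample, and $\E_\nu e^{\Gamma_N/2}\le6$ whenever $N\in[n/2,n]$ is a multiple of $m$.
\end{prop}

\begin{proof}
Let $g_i=g_\nu(X_i)$, $G=\sum_{i\le m}g_i$, and $w=m\varsigma_\nu^2=pv^2\le1/4$. Take $\phi=\phi_1+\phi_2$, where
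\[
\phi_1=(1-2h)G+2w,\qquad\phi_2=\sum_{i\le m}g_i^2-w.
\]
Both parts have mean zero. From \eqref{jack} and the identity $\sum_i\bar h_ig_i=U_n[hG]/p$,
\[
v^2-J^2\le v^2-2\sum_i\hat g_ig_i+\sum_ig_i^2=\frac{U_n[\phi]}p+(1-2U_n)T.
\]
The first claim follows, since $v-J\le(v^2-J^2)_+/v$.

Put $u=2/v\le0.4$. By Bennett's bound on moment generating functions, $\E_\nu e^{\pm uG}$ and $\E_\nu e^{u\phi_2}$ are at most $e^{w\psi(u)}$. Since $\log x\le x-1$ and $|1-2h|\le1$, we also have
\[
\log\E_\nu e^{u\phi_1}\le\E_\nu[\psi(uG)+\psi(-uG)]\le2\big(e^{w\psi(u)}-1\big)\le2.04\,w\psi(u).
\]
By \eqref{psi}, $\psi(u)\le0.58u^2$. The Cauchy--Schwarz inequality now gives $\log\E_\nu e^{\phi/v}\le1.52\,w\psi(u)\le3.53p$.

As in Hoeffding (1963), $U_N[\phi]$ is an average, over permutations, of means of $N/m$ independent copies of $\phi$. Two applications of Jensen's inequality yield
\[
\log\E_\nu e^{\Gamma_N/2}\le\frac Nm\log\E_\nu\exp\Big(\frac n{2N}\,\frac\phi v\Big)\le\frac1{2p}\log\E_\nu e^{\phi/v}<\log6.\qedhere
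\]
\end{proof}

When the variance is small, estimating it in a separate step would spoil the constant in the range term. We therefore bound $Y$ directly in terms of $J$. This requires a comparison between the jackknife of a subsample and that of the full sample.

\begin{lem}[Subsampled jackknife]\label{sub}
Let the sample be exchangeable, with $n\ge30m$. If $N=n-k$ and $0\le k\le(n-m)/2$, then
\[
\frac{nN^2}{m^2}\E(U_N-U_{N-1})^2\le\E J^2+\frac9{16}.
\]
\end{lem}

\begin{proof}
By conditioning, we may suppose that the sample is a uniformly random ordering of $n$ fixed points. The variance formula for finite-population U-statistics (Zhao and Chen, 1990; Bloznelis and G\"otze, 2001) states that, for $m\le N\le n$,
\[
\V U_N=\sum_{j=1}^m\binom mj^2\binom Nj^{-1}\binom{n-N}j\binom{n-j}j^{-1}\tau_j^2,
\]
where the $\tau_j$ do not depend on $N$. With $(x)_j$ denoting the falling factorial, we may rewrite it as
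\[
\V U_N=\sum_{j=1}^mw_j\frac{(m)_j(n-N)_j}{(N)_j(n-m)_j},\qquad w_j\ge0,\qquad\sum_jw_j=\V U_m\le\frac14.
\]
Since $U_N$ is a reverse martingale,
\[
\E(U_N-U_{N-1})^2=\V U_{N-1}-\V U_N=\sum_{j=1}^mw_j\frac{(m)_j}{(n-m)_j}\,\frac{j(n+1-j)(k)_{j-1}}{(N)_{j+1}}.
\]
The case $k=0$ shows that $V_n=qw_1$.

Now multiply the sum by $nN^2/m^2$. As $N-1\ge(n-m)/2$, the first term becomes
\[
J^2+\frac{qw_1}{p^2(N-1)}\le J^2+2(1+q)^2w_1\le J^2+\frac94w_1.
\]
Terms with $j\ge2$ occur only if $m\ge2$, and then $k\le N-2$ and $N\ge31$. Such a term becomes at most
\[
w_j\frac{jq^j}{p^2}\,\frac N{N-1}\,\frac{(k)_{j-1}}{(N-2)_{j-1}}\le2(1+q)^2\frac{31}{30}w_j\le\frac94w_j.
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{prop}\label{direct}
If $n\ge30m$, then for all $j,t>0$,
\[
\Pr\nolimits_F\big(J\le j,\ Y>j\sqrt{2t}+t+7\sqrt t\big)\le e^{-t}.
\]
\end{prop}

\begin{proof}
Since $Y\le1/p$, we may assume that $pt<1$. Suppose that the event has probability greater than $e^{-t}$. Following Csisz\'ar (1984), we consider the law $Q$ of the sample conditioned on the event. It is exchangeable, and $D(Q\|F^n)\le t$. We apply Lemma \ref{pin} with $\nu=F$ and $H=t$. Below, $\E$ refers to $Q$ and $K$.

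Condition first on $\mathscr F=\sigma(K,X_1,\dots,X_K)$. Let $\ell=\log(F/\rho_K)$ on the support of $\rho_K$, and define $\xi$ by Lemma \ref{xi}, in which $D=D(\rho_K\|F)$. Evaluate
\[
h,\qquad S=\sum_{i=1}^m\ell(X_{K+i}),\qquad M=\log(\mu_K/\rho_K^m)
\]
at $(X_{K+1},\dots,X_{K+m})$. Because $e^{S-M}=F^m/\mu_K$,
\[
1-\theta\ge\E_{\mu_K}[(1-h)e^{S-M}]\ge\E_{\mu_K}[(1-h)(1+S-M)].
\]
Rearranging and using $\ell\le\xi$ gives
\[
\theta-\E_{\mu_K}h\le\E_{\mu_K}M_++mD(\rho_K\|F)+m\E_{\mu_K}[h\,\xi(X_{K+1})].
\]
Also, $\E_{\mu_K}M_+\le D(\mu_K\|\rho_K^m)+\mathrm{TV}(\mu_K,\rho_K^m)$, since $\log x\le x-1$ bounds the mean of the negative part of $M$ by the total variation distance. Taking expectations, we obtain
\begin{equation}\label{core}
p\,\E Y\le2q^2t+q\sqrt t+pt+m\E[h\,\xi(X_{K+1})].
\end{equation}

We compare the last term with $m\E[h\,\xi(X_{K+m+1})]$, where $\xi$ is evaluated outside the arguments of $h$. Put $s=2q/\sqrt p\le1$. Given $K,X_1,\dots,X_{K+m}$, the variational inequality and Lemma \ref{xi} give
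\[
sh\,\E_{\rho_{K+m}}\xi\le D(\rho_{K+m}\|\rho_K)+s^2D(\rho_K\|F).
\]
Hence
\begin{equation}\label{outside}
m\E[h\,\xi(X_{K+m+1})]\le\frac{4q^2t}s+spt=4q\sqrt p\,t\le4q\sqrt t.
\end{equation}

Next, let $N=n-K$. Let $U'$ and $U''$ be the U-statistics of $X_{K+1},\dots,X_n$ and of $X_{K+2},\dots,X_n$. These observations are exchangeable given $\mathscr F$, and a fraction $m/N$ of the terms of $U'$ involve $X_{K+1}$. Therefore
\begin{align}
m\E\big[h\,\{\xi(X_{K+1})-\xi(X_{K+m+1})\}\big]&=m\E\Big[\frac Nm(U'-U'')\,\xi(X_{K+1})\Big]\notag\\
&\le m\sqrt{\frac{j^2+9/16}n}\sqrt{\frac{2t}n}\le p\Big(j+\frac34\Big)\sqrt{2t},\label{inside}
\end{align}
by the Cauchy--Schwarz inequality and Lemmas \ref{xi}, \ref{pin} and \ref{sub}.

Substitute \eqref{outside} and \eqref{inside} into \eqref{core}, and use $pt\le\sqrt{pt}$. The result is
\[
\E Y\le j\sqrt{2t}+t+\Big[\frac{3\sqrt2}4+5(1+q)+2(1+q)^2\sqrt p\Big]\sqrt t.
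\]
The bracket is less than $7$, which contradicts the definition of $Q$.
\end{proof}

\subsection{Empirical confidence intervals}

We now prove \eqref{main}. Let $z\ge1$, $L=\log(ez)$, and $b=30zL$. We must show that
\[
\mathscr A=\{Y>zJ+z^2/2+b\}
\]
has probability at most $\delta$. If $n<30m$, then $Y<30$ and $\mathscr A$ is empty. We therefore assume that $n\ge30m$.

It suffices to treat finite $\X$ and $F$ of full support. Indeed, take refining finite partitions that generate the Borel sets, and replace $h$ by its conditional expectation given the cells of its arguments. The resulting kernels are symmetric, lie in $[0,1]$, and have mean $\theta$. By martingale convergence, the corresponding values of $U_n$ and $V_n$ converge almost surely to the original ones. As $\mathscr A$ is defined by a strict inequality, Fatou's lemma transfers the bound to the limit.

\paragraph{Change of measure.}
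Let $\nu$ minimize
\[
\theta(\nu)+6zm\,D(\nu\|F)\quad\text{subject to}\quad nD(\nu\|F)\le z^2/2.
\]
A minimizer exists by compactness. It has full support, since otherwise a small move towards $F$ would preserve the constraint and decrease the objective with infinite slope. If the constraint is active, then $\nu\ne F$, so its gradient along the simplex is nonzero. The Karush--Kuhn--Tucker conditions thus show that $g_\nu+\lambda^{-1}\log(\nu/F)$ is constant for some $0<\lambda\le1/(6z)$, and that $\lambda=1/(6z)$ unless the constraint is active.

In the notation of Lemma \ref{tilt}, this means that $F=\nu_\lambda$ and $\Lambda=D(\nu\|F)$. Put $T=-\sum_ig_\nu(X_i)$ and $v=\sqrt n\,\varsigma_\nu$. Then $dF^n/d\nu^n=e^{-n\Lambda-\lambda T}$. Lemma \ref{tilt} and the inequality $1-\lambda/3\ge e^{-2\lambda/5}$ give
\begin{gather}
e^{-\lambda/5}\sqrt{2n\Lambda}\le\lambda v\le e^{\lambda/5}\sqrt{2n\Lambda},\label{lv}\\
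Y=\frac{\theta-\theta(\nu)}p+T+\frac{R_n}p\le v\sqrt{2n\Lambda}+n\Lambda+T+\frac{R_n}p.\label{Y}
\end{gather}

\paragraph{Case 1: $n\Lambda=z^2/2$.}
We apply the Berry--Esseen theorem under the tilted law, as is classical for sums (see, e.g., Talagrand, 1995). By \eqref{lv}, $z/v\le\lambda e^{1/30}\le0.173$, and in particular $v\ge5$. Put $\Delta_N=R_N/p+z(\Gamma_N)_+$. By \eqref{Y} and Proposition \ref{low},
\begin{equation}\label{A}
\mathscr A\subseteq\{T+0.173|T|+\Delta_n>b\}.
\end{equation}
We split this event at $T=9$. By \eqref{be}, and since the normal density decreases on $[0,\infty)$,
\begin{equation}\label{above}
\E_\nu[e^{-\lambda T};T>9]\le e^{-9\lambda}\big[\Theta(\lambda v)+1/v\big].
\end{equation}

Where $T\le9$, we have $T+0.173|T|\le11-0.827(9-T)$. Let $\tau=1/(4z)$, and note that $0.827\tau-\lambda\ge1/(25z)$. Bounding the indicator of the event in \eqref{A} by an exponential yields
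\begin{equation}\label{below}
\E_\nu[e^{-\lambda T};\mathscr A,\,T\le9]\le e^{-9\lambda}e^{-\tau(b-11)}\,\E_\nu[e^{\tau\Delta_n}f(T)],
\end{equation}
where $f(x)=e^{-(9-x)/(25z)}\mathbf 1\{x\le9\}$.

To separate $\Delta_n$ from $T$, take $N=m\lceil n/(2m)\rceil$, so that $n/2\le N\le8n/15$. The pair $(R_n,\Gamma_n)$ is the conditional mean of $(R_N,\Gamma_N)$ given the unordered sample, and $T$ is a function of the unordered sample. By Jensen's inequality,
\[
\E_\nu[e^{\tau\Delta_n}f(T)]\le\E_\nu[e^{\tau\Delta_N}f(T)].
\]
The last $n-N$ terms of $T$ are independent of $X_1,\dots,X_N$, and their sum has standard deviation at least $2v/3$. The function $f$ is unimodal with integral $25z$. Hence \eqref{be} gives
\[
\E_\nu[f(T)\mid X_1,\dots,X_N]\le\frac3{2v}\Big(\frac{25z}{\sqrt{2\pi}}+1\Big)\le\frac{17z}v.
\]
Propositions \ref{rem} and \ref{low} give
\[
\E_\nu e^{\tau\Delta_N}\le\big(\E_\nu e^{2\tau R_N/p}\big)^{1/2}\big(1+\E_\nu e^{\Gamma_N/2}\big)^{1/2}\le\sqrt{7e}.
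\]
Since $17\sqrt{7e}<75$ and $\tau(b-11)\ge4.75+\log z>\log(75z)$, the right-hand side of \eqref{below} is at most $e^{-9\lambda}/v$.

By \eqref{lv}, \eqref{mills}, and the monotonicity properties of $\Theta$, we have $\Theta(\lambda v)\le e^{\lambda/5}\Theta(z)$ and $1/v\le4\lambda e^{\lambda/5}\Theta(z)$. Adding \eqref{above} and \eqref{below}, we conclude that
\[
\Pr\nolimits_F(\mathscr A)\le e^{-z^2/2-9\lambda}\Big[\Theta(\lambda v)+\frac2v\Big]\le\delta\,e^{-9\lambda+\lambda/5}(1+8\lambda)\le\delta.
\]

\paragraph{Case 2: $\lambda=1/(6z)$ and $n\Lambda\le z^2/2$.}
By \eqref{lv}, \eqref{Y}, and Proposition \ref{rem},
\[
\log\E_Fe^{\lambda Y}=-n\Lambda+\log\E_\nu e^{\lambda(Y-T)}\le n\Lambda\big(2e^{\lambda/5}+\lambda-1\big)+2\lambda\le0.62z^2+2\lambda.
\]
By \eqref{mills}, $\log(2/\delta)\le z^2/2+\log(8z)$. Markov's inequality thus gives $\Pr_F(Y>y)\le\delta/2$ for
\[
y=6z\big[1.12z^2+\log(8z)\big]+2.
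\]
On $\mathscr B=\mathscr A\cap\{Y\le y\}$, we have
\[
J<(y-b)/z\le j_*,\qquad\text{where }j_*=6.72z^2-15L.
\]
The quantity $j_*$ is convex in $z$ and is negative at $z=1$ and at $z=1.7$. So $\mathscr B$ is empty unless $z>1.7$, and we may assume that $L>1.5$.

We divide $\mathscr B$ according to the integer $j\ge1$ for which $j-1\le J<j$. Only values $j\le j_*+1\le7z^2-z-5$ occur. Put $\eta=\log(56z^3)$ and $t=z^2/2+\eta$. Since $7\sqrt t\le5\sqrt{2t}$ and $\sqrt{2t}\le z+\eta/z$,
\begin{align*}
j\sqrt{2t}+t+7\sqrt t&\le z(j-1)+\frac{z^2}2+6z+\frac\eta z(j+5+z)\\
&\le z(j-1)+\frac{z^2}2+z(6+7\eta).
\end{align*}
Moreover, $6+7\eta\le13.2+21L\le30L$. The $j$th part of $\mathscr B$ is therefore contained in the event of Proposition \ref{direct}. Hence
\[
\Pr\nolimits_F(\mathscr B)\le7z^2e^{-t}=\frac{e^{-z^2/2}}{8z}\le\frac\delta2,
\]
and $\Pr_F(\mathscr A)\le\delta$ in this case also.

Replacing $h$ by $1-h$ reverses the sign of $\theta-U_n$ and leaves $V_n$ unchanged. We have thus proved the following theorem.

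\begin{thm}\label{mainthm}
Let $X_1,\dots,X_n$ be IID, and let $h\in[0,1]$ be a symmetric kernel of order $1\le m<n$. Let $0<\delta\le1-\Phi(1)$ and $z=\Phi^{-1}(1-\delta)$. Then, with probability at least $1-\delta$,
\[
\theta-U_n\le z\sqrt{V_n}+\frac mn\Big[\frac{z^2}2+30z\log(ez)\Big].
\]
The same bound holds for $U_n-\theta$ with probability at least $1-\delta$, and for $|U_n-\theta|$ with probability at least $1-2\delta$.
\end{thm}

\section{Lower bounds for empirical confidence intervals}

Fix $h$, $n$, and $\delta$. Call a statistic $B_n$ \emph{valid} if $\Pr_F(\theta(F)\le B_n)\ge1-\delta$ for every $F$. The following result applies to all valid statistics, whether or not they are based on $U_n$. Its first part is a finite-sample counterpart, for kernels of any order, of the asymptotic bound of Romano and Wolf (2000, Thm.\ 2.1) for the mean.

\begin{thm}\label{lower}
Let $z=\Phi^{-1}(1-\delta)\ge1$, and let $B_n$ be valid.
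\begin{enumerate}
\item[(i)] For every symmetric kernel $h\in[0,1]$ and every $F$,
\[
\Pr\nolimits_F\Big(B_n-\theta\ge z\frac{m\varsigma}{\sqrt n}-6z^2\frac mn\Big)>\frac12.
\]
\item[(ii)] If $\X=\{0,1\}$ and $h(x_1,\dots,x_m)=\max_ix_i$, then $B_n(0,\dots,0)\ge1-\delta^{m/n}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $v=\sqrt n\,\varsigma$. If $v\le6z$, the claim follows from validity at $F$. Otherwise put $x=z/v<1/6$, and apply Lemma \ref{tilt} with $\nu=F$ and $\lambda=x(1-4x)$. This gives
\[
n\Lambda\le\frac{z^2(1-4x)^2}{2(1-x/3)}\le\frac{z^2}2(1-5x),\qquad\theta(F_\lambda)-\theta\ge p\Big(zv-\frac92z^2\Big).
\]
It remains to show that $\mathscr E=\{B_n<\theta(F_\lambda)\}$ has $F$-probability below $1/2$. Suppose not, and let $T=-\sum_ig_F(X_i)$. By \eqref{be}, \eqref{mills}, and $\lambda v\le z$,
\begin{align*}
\Pr\nolimits_{F_\lambda}(\mathscr E)&\ge e^{-n\Lambda}\Big[\E_F\min\{1,e^{-\lambda T}\}-\frac12\Big]\\
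&\ge e^{-n\Lambda}\Big[\Theta(z)-\frac1{2v}\Big]\ge\delta\,e^{5x/2}(1-2x)>\delta.
\end{align*}
The last step holds because $5x/2+\log(1-2x)$ is concave, vanishes at $0$, and is positive at $1/6$. This contradicts validity at $F_\lambda$.

(ii) For $\delta<\delta'<1$, let $F(\{0\})=(\delta')^{1/n}$. The all-zero sample has probability $\delta'$, so validity forces $B_n(0,\dots,0)\ge\theta(F)=1-(\delta')^{m/n}$. Now let $\delta'\downarrow\delta$.
\end{proof}

\section{Concluding remarks}

\begin{rem}
On the all-zero sample of Theorem \ref{lower}(ii), $U_n=V_n=0$. Suppose that, for some fixed $m$, a bound of the form $c(\delta)\sqrt{V_n}+(m/n)\tilde r(\delta)$ holds for all kernels, all $F$, and all large $n$. Letting $n\to\infty$ shows that $\tilde r(\delta)\ge\log(1/\delta)$, whatever the value of $c(\delta)$. Since $r(z)\sim z^2/2\sim\log(1/\delta)$ as $\delta\to0$, the range term in Theorem \ref{mainthm} has the best leading constant for every $m$.
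\end{rem}

\begin{rem}
Theorem \ref{mainthm} also matches Theorem \ref{lower}(i). Take $\nu=F$, $v=\sqrt n\,\varsigma$, and $n\ge30m$. By Hoeffding (1948), $\V_FU_N=\sum_j\omega_j(m)_j/(N)_j$, where $\omega_j\ge0$, $\omega_1=m\varsigma^2$, and $\sum_j\omega_j=\sigma^2\le1/4$. It follows that $\E_FR_n^2\le p^2$ and
\[
\E_FV_n=(n-1)(\V_FU_{n-1}-\V_FU_n)=(n-1)\sum_j\omega_j\frac{j(m)_j}{(n)_{j+1}}\le p^2(v^2+1).
\]
On average, our upper confidence limit therefore exceeds $\theta$ by at most $zm\varsigma/\sqrt n+32z^2m/n$.

Now let $h$, $m$, $F$, and $\delta$ vary with $n$ in any way such that $v/z\to\infty$. The last display and Proposition \ref{low} give $\E_F|J-v|=O(1)$, and $T/v$ is asymptotically standard normal by \eqref{be}. The median excess of our limit over $\theta$ is then $(1+o(1))zm\varsigma/\sqrt n$. By Theorem \ref{lower}(i), no valid statistic does better to first order.
\end{rem}

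\begin{rem}
For $n\ge2m$, we have $V_n\le(m/n)\tilde W_n$ on every sample. To see this, draw disjoint $m$-sets $I,I'$ uniformly, and put $A=h(X_I)-h(X_{I'})$ and $C=\sum_{i\in I}\hat g_i-\sum_{i\in I'}\hat g_i$. Since $\sum_i\hat g_i=0$,
\[
\E A^2=2\tilde W_n,\qquad\E AC=2q\sum_i\hat g_i^2,\qquad\E C^2=\frac{2m}{n-1}\sum_i\hat g_i^2.
\]
The claim follows from $(\E AC)^2\le\E A^2\,\E C^2$ and \eqref{jack}. Hence the variance term of \eqref{main} never exceeds that of \eqref{nguyen}.

For a fixed kernel with $\varsigma>0$, the ratio of the bound \eqref{main} to the bound \eqref{mp} converges in probability to $z/\sqrt{2\log(2/\delta)}$, which is about $0.66$ at $\delta=0.025$. The ratio to \eqref{nguyen} has the further factor $\sqrt{m\varsigma^2/\sigma^2}\le1$.
\end{rem}

\begin{rem}
At conventional levels, the lower-order part of $r(z)$ is numerically the larger one. For $\delta=0.025$, the coefficient of $m/n$ is about $100$ in \eqref{main}, about $22$ in \eqref{nguyen}, and about $12+44m$ in \eqref{mp}. The earlier CIs can thus be shorter in small samples, and we do not claim an improvement for every $n$.
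\end{rem}

\begin{rem}
For a fixed nondegenerate kernel, the normal quantile can also be reached in the limit by applying an efficient CI for the mean to the U-statistics of disjoint blocks. In general, the block length $l$ must then tend to infinity. By Theorem \ref{lower}(ii), applied to the mean of $n/l$ observations, the worst-case range term is at least of order $(l/n)\log(1/\delta)$. Theorem \ref{mainthm} attains the normal quantile with $m$ in place of $l$.
\end{rem}

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arcones, M.~A. (1995). A Bernstein-type inequality for U-statistics and U-processes. \emph{Statist. Probab. Lett.} 22, 239--247.

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2023). A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

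Bloznelis, M. and G\"otze, F. (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. \emph{Ann. Statist.} 29, 899--917.

Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 768--793.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{Proc. STOC}.

Korolev, V. and Shevtsova, I. (2012). An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums. \emph{Scand. Actuar. J.} 2012, 81--105.

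Leung, D. and Shao, Q.-M. (2023). Nonuniform Berry--Esseen bounds for Studentized U-statistics. arXiv:2303.08619.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Maurer, A. (2019). A Bernstein-type inequality for functions of bounded interaction. \emph{Bernoulli} 25, 1451--1471.

Maurer, A. and Pontil, M. (2018). Empirical bounds for functions with weak interactions. arXiv:1803.03934.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

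Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.

Nguyen, H.~D. (2019). Concentration-based confidence intervals for U-statistics. arXiv:1903.01679.

Peel, T., Anthoine, S. and Ralaivola, L. (2010). Empirical Bernstein inequalities for U-statistics. \emph{Adv. Neural Inf. Process. Syst.} 23.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}.

Ritzwoller, D.~M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.

Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

Shao, Q.-M. and Zhou, W.-X. (2016). Cram\'er type moderate deviation theorems for self-normalized processes. \emph{Bernoulli} 22, 2029--2079.

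Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 689--702.

Zhao, L. and Chen, X. (1990). Normal approximation for finite-population U-statistics. \emph{Acta Math. Appl. Sinica} 6, 263--272.

\end{document}
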